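# A short probabilistic analysis of two condition measures for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd, Tunçel and Ye proved that $E(\ln\bar\chi_A)=O(\min\{m\ln n,n\})$ for a standard Gaussian matrix $A\in\mathbb R^{m\times n}$ with $m<n$, where $\bar\chi_A$ is the condition number governing the Vavasis–Ye algorithm. This note gives a short, self-contained proof of their theorem and of the companion bound for Ye's measure $\sigma(A)$, with slightly better constants. A sign argument bounds $\bar\chi_A$ in terms of a symmetrized form of Ye's measure, and that measure is estimated directly from its definition. The proof uses no characterization of $\bar\chi_A$ by bases and no information about the inverse of a random matrix.

**Keywords:** Linear Programming, Condition Numbers, Scaled Projections, Probabilistic Analysis.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. Together with $b\in\mathbb R^m$ and $c\in\mathbb R^n$, it defines the dual pair of linear programs

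$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty\le c\}.$$

The layered-step method of Vavasis and Ye [12] solves this pair exactly in $O(n^{3.5}(\ln\bar\chi_A+\ln n))$ iterations, whatever $b$ and $c$ are. Todd, Tunçel and Ye [11] studied the condition number $\bar\chi_A$ when $A$ is standard Gaussian, that is, has independent $N(0,1)$ entries. The sharpest form of their result is that, for $n>m\ge3$,

$$E(\ln\bar\chi_A)\le\min\{(m+3)\ln n,\ n\ln2+3\ln n+1\}.\tag{1}$$

They give the same bound for $E(|\ln\underline\sigma(A)|)$, where $\underline\sigma(A)$ is a symmetrized form of a measure of Ye [13]. (Both quantities are defined below.)

In this note we show that, for standard Gaussian $A$ and all $n>m\ge1$, both expectations are at most

$$\ln\binom nm+\frac52\ln n+1,$$

which implies (1).

The proof in [11] first establishes the basis formula $\bar\chi_A=\max_B\|B^{-1}A\|$, where $B$ ranges over the nonsingular $m\times m$ submatrices of $A$. It then uses Girko's theorem [4] on the distribution of $B^{-1}a$ for a nonbasic column $a$, estimates a fractional moment, and tunes the exponent separately for each term in (1). The measure $\underline\sigma$ is treated afterwards, by comparison. The moment computation can be replaced by a union bound for $\max_B\|B^{-1}\|$, as in Rademacher and Shu [7] or Shmalo [8], together with an estimate of $\|A\|$. One can also pass through the circuit imbalance measure [1, 3]. These variants still need a structural theorem for $\bar\chi_A$, followed by an analysis of random linear systems.

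We avoid both steps by treating $\underline\sigma$ first, an option that is mentioned but not pursued in [11]. The bound on $\bar\chi_A$ then follows from a single inner product. The whole argument consists of two short lemmas and the integration of a tail bound.

## 2 What Do We Need to Know About $\bar\chi_A$?

Write $S$ for the range of $A^T$, so that $S^\perp=\{x:Ax=0\}$. Norms without a subscript are Euclidean norms and their operator norms. The condition number is

$$\bar\chi_A=\sup_D\|A^T(ADA^T)^{-1}AD\|,$$

where $D$ ranges over the diagonal matrices with positive diagonal. It is at least $1$, since the matrices involved are nonzero projections. Its finiteness is due to Dikin [2], and was found again by Stewart [9] and Todd [10], among others. We do not assume it.

Transposition preserves the norm, so it suffices to bound $\|w\|/\|v\|$ for

$$w=DA^T(ADA^T)^{-1}Av.$$

We need only two properties of this vector:

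$$D^{-1}w\in S,\qquad w-v\in S^\perp.\tag{2}$$

The first is visible in the formula, and the second says that $Aw=Av$.

## 3 Comparison with Ye's Measure

For a subspace $U\subseteq\mathbb R^n$, let

$$\Delta(U)=\{x\in U:\ x\ge0,\ \|x\|_1=1\}.$$

Define $\sigma(U)$ as the smallest *positive* number among

$$\max\{x_i:\ x\in\Delta(U)\},\qquad i=1,\dots,n,$$

and put $\sigma(U)=1$ if $\Delta(U)$ is empty. A *signing* is a diagonal matrix $F$ with diagonal entries $\pm1$. We set $\underline\sigma(U)=\min_F\sigma(FU)$, the minimum being over all signings. Ye's measure and its symmetrized form are

$$\sigma(A)=\min\{\sigma(S),\sigma(S^\perp)\},\qquad
\underline\sigma(A)=\min_F\sigma(AF)=\min\{\underline\sigma(S),\underline\sigma(S^\perp)\}.$$

Thus $0<\underline\sigma(A)\le\sigma(A)\le1$.

The next inequality appears, with $\underline\sigma(A)$ in place of $\underline\sigma(S)$, in [11, Theorem 2]. It is derived there from O'Leary's characterization of $\bar\chi_A$ [5] and a dual characterization of $\sigma$. Peña, Vera and Zuluaga [6] obtain related identities over signings from the basis formula. Our proof uses only (2). The idea of retaining only the sign pattern of a scaled vector comes from [5, 9], and testing against a vector with conforming signs is a familiar device in proximity arguments (see [3]).

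**Lemma 1** *If $A$ has rank $m$, then $\bar\chi_A\le\sqrt n/\underline\sigma(S)$.*

**Proof.** Take $D$, $v$ and $w$ as in (2), and choose a signing $F$ with $Fw\ge0$. Suppose that $w_i\ne0$. Then $FD^{-1}w$ is a nonnegative vector in $FS$ whose $i$th component is positive. By the definition of $\sigma(FS)$, there is an $s\in S$ with $Fs\ge0$, $\|s\|_1=1$ and $|s_i|\ge\underline\sigma(S)$. Every product $s_jw_j$ is nonnegative, and $s$ is orthogonal to $w-v$. Therefore

$$\underline\sigma(S)\,|w_i|\ \le\ s^Tw\ =\ s^Tv\ \le\ \|v\|.$$

This holds for every nonzero component of $w$, so $\|w\|\le\sqrt n\,\|v\|/\underline\sigma(S)$. ∎

We need no inequality in the opposite direction. The one used in the preprint version of [11], namely $1/\bar\chi_A\le\underline\sigma(A)$ (Lemma 3 there), does not hold as stated for the Euclidean norm: $A=(1,1)$ has $\bar\chi_A=\sqrt2$ and $\underline\sigma(A)=1/2$. The expectation bound deduced from it is nevertheless correct, as we now show.

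## 4 Analysis of Gaussian $A$

Let $a_1,\dots,a_n$ be the columns of $A$, and put

$$M=n^2\binom nm.$$

The next proof uses the standard technique of conditioning on a hyperplane spanned by $m-1$ columns (see, for example, [8]).

**Lemma 2** *Let $A\in\mathbb R^{m\times n}$ be standard Gaussian, with $n>m\ge1$. Then $A$ has rank $m$ almost surely, and for every $\epsilon>0$,*

$$P(\underline\sigma(S)<\epsilon)\le M\epsilon/2.$$

**Proof.** Since $M\ge8$, we may assume that $\epsilon<1/2$. The columns are independent, and each lies in any given hyperplane with probability zero. Hence, almost surely, every $m$ of them are linearly independent. For each set $I$ of $m-1$ indices, let $u_I$ be a unit vector orthogonal to the columns $a_j$, $j\in I$, chosen as a function of those columns.

Suppose that $\underline\sigma(S)<\epsilon$. Then, for some signing $F$ and index $i$, the positive number $\underline\sigma(S)$ is the maximum of $(FA^Ty)_i$ over the polytope

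$$\Big\{y\in\mathbb R^m:\ FA^Ty\ge0,\ \sum_j(FA^Ty)_j=1\Big\}.$$

The maximum is attained at a vertex $y$, where at least $m-1$ of the inequalities are tight. So $y$ is a nonzero multiple of some $u_I$, and $i\notin I$ because the maximum is positive. Writing $\eta_j=a_j^Tu_I$, we have $\underline\sigma(S)=|\eta_i|/\sum_{j\notin I}|\eta_j|$. Since this ratio is less than $\epsilon<1/2$,

$$|\eta_i|<2\epsilon\sum_{j\notin I\cup\{i\}}|\eta_j|.\tag{3}$$

Now fix a pair $(I,i)$ with $i\notin I$, and condition on the columns indexed by $I$. The $\eta_j$, $j\notin I$, are then independent $N(0,1)$ variables. Their density is at most $1/2$, so $P(|\eta_i|<r)\le r$ for every $r\ge0$. Also $E|\eta_j|\le1$. Hence (3) has probability at most

$$2\epsilon\sum_{j\notin I\cup\{i\}}E|\eta_j|\le2(n-m)\epsilon.$$

There are $m\binom nm$ pairs $(I,i)$. Summing over them and using $2m(n-m)\le n^2/2$ proves the lemma. ∎

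The main result follows.

**Theorem 1** *Let $A\in\mathbb R^{m\times n}$ be standard Gaussian, with $n>m\ge1$. Then*

$$E(|\ln\underline\sigma(A)|)\le\ln\binom nm+2\ln n+1,\qquad
E(\ln\bar\chi_A)\le\ln\binom nm+\frac52\ln n+1.$$

**Proof.** The subspace $S^\perp$ is distributed as the row space of an $(n-m)\times n$ standard Gaussian matrix, since both have the unique orthogonally invariant distribution on subspaces of dimension $n-m$. Replacing $m$ by $n-m$ does not change $M$, so Lemma 2 applies to $S^\perp$ as well as to $S$. Thus $P(\underline\sigma(A)<\epsilon)\le M\epsilon$. Taking $\epsilon=e^{-t}/M$ gives

$$P(|\ln\underline\sigma(A)|>\ln M+t)\le e^{-t}.$$

Integrating over $t\ge0$ yields $E(|\ln\underline\sigma(A)|)\le\ln M+1$, which is the first bound. The second follows because $\ln\bar\chi_A\le|\ln\underline\sigma(A)|+\frac12\ln n$ by Lemma 1. ∎

Since $\binom nm\le\min\{n^m/m!,\,2^n\}$, both expectations are $O(\min\{m\ln n,n\})$. For $m\ge3$ we have $\ln m!>1$, and so we obtain the following explicit form.

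**Corollary 1** *If $A\in\mathbb R^{m\times n}$ is standard Gaussian and $n>m\ge3$, then each of $E(\ln\bar\chi_A)$, $E(|\ln\underline\sigma(A)|)$ and $E(|\ln\sigma(A)|)$ is at most*

$$\min\Big\{\Big(m+\frac52\Big)\ln n,\ \ n\ln2+\frac52\ln n+1\Big\}.$$

This implies Corollaries 3 and 4 of [11], as well as the bound $(2m+2)\ln n$ of Theorem 3 there. (That theorem also allows $m=n$, in which case $\bar\chi_A=1$.)

The same argument bounds $\bar\chi_A$ for other distributions.

**Corollary 2** *Let $n>m\ge1$ and $\mu\ge1$, and let $A\in\mathbb R^{m\times n}$ have independent columns. Suppose that, for every $j$ and every unit vector $u$, the variable $a_j^Tu$ has a density bounded by $1/2$ and satisfies $E|a_j^Tu|\le\mu$. Then $A$ has rank $m$ almost surely, and*

$$E(\ln\bar\chi_A)\le\ln\binom nm+\frac52\ln n+\ln\mu+1.$$

**Proof.** The proof of Lemma 2 applies with $E|\eta_j|\le\mu$ in place of $E|\eta_j|\le1$, and gives $P(\underline\sigma(S)<\epsilon)\le\mu M\epsilon/2$. Integrating as before, we get $E(|\ln\underline\sigma(S)|)\le\ln(\mu M)+1$. Now apply Lemma 1. ∎

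For example, let $A=A_0+\delta G$, where $A_0$ is fixed with columns of norm at most $1$, $G$ is standard Gaussian, and $\delta>0$. Since $\bar\chi_A=\bar\chi_{A/\delta}$, the bound holds with $\mu=1+1/\delta$.

## References

[1] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix.* arXiv:1912.06252.

[2] I. I. Dikin, *On the speed of an iterative process.* Upravlyaemye Sistemy 12 (1974) 54–60.

[3] F. Ekbatani, B. Natura and L. A. Végh, *Circuit imbalance measures and linear programming.* arXiv:2108.03616.

[4] V. L. Girko, *On the distribution of solution of systems of linear equations with random coefficients.* Theory of Probability and Mathematical Statistics 2 (1974) 41–44.

[5] D. P. O'Leary, *On bounds for scaled projections and pseudoinverses.* Linear Algebra and Its Applications 132 (1990) 115–117.

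[6] J. F. Peña, J. C. Vera and L. F. Zuluaga, *Equivalence and invariance of the chi and Hoffman constants of a matrix.* arXiv:1905.06366.

[7] L. Rademacher and C. Shu, *The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes.* Mathematical Statistics and Learning 5 (2022) 273–310.

[8] Y. Shmalo, *Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem.* arXiv:2607.06249.

[9] G. W. Stewart, *On scaled projections and pseudoinverses.* Linear Algebra and Its Applications 112 (1989) 189–193.

[10] M. J. Todd, *A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm.* Operations Research 38 (1990) 1006–1018.

[11] M. J. Todd, L. Tunçel and Y. Ye, *Probabilistic analysis of two complexity measures for linear programming problems.* MSRI Preprint 1998-054. Published as *Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems,* Mathematical Programming 90 (2001) 59–69. All statements and numbering cited here are those of the preprint.

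[12] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix.* Mathematical Programming 74 (1996) 79–120.

[13] Y. Ye, *Toward probabilistic analysis of interior-point algorithms for linear programming.* Mathematics of Operations Research 19 (1994) 38–52.
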